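# Low-rank matrix completion by Riemannian optimization: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vandereycken's method for matrix completion is a non-linear conjugate gradient iteration on the manifold of fixed-rank matrices. Its main guarantee is that, for a regularized cost function, the gradients of the iterates tend to zero. We prove this from elementary facts about one $k\times k$ block. The inverse of this block bounds both the truncation error and the pseudo-inverse, so that neither the truncated SVD nor the pseudo-inverse has to be differentiated. No convergence theory on manifolds is used. The proof also gives a rate and determines exactly which initial steps of the line search are admissible. Finally, the formula for the Riemannian Hessian, to which the original appendix is devoted, follows from two applications of the product rule.

## 1 Introduction

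Suppose that the entries of $A\in\mathbb R^{m\times n}$ have been observed on an index set $\Omega$, and let $P_\Omega$ set all other entries to zero. For $1\le k<m\le n$, Vandereycken [11] completes $A$ by minimizing

$$
f(X)=\tfrac12\|P_\Omega(X-A)\|^2\quad\text{over}\quad \mathcal M_k=\{X\in\mathbb R^{m\times n}:\operatorname{rank}X=k\}.
$$

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Since $\mathcal M_k$ is neither closed nor bounded, his convergence theorem concerns

$$
g(X)=f(X)+\mu^2\bigl(\|X^\dagger\|^2+\|X\|^2\bigr),\qquad \mu>0,
$$

where $X^\dagger$ is the pseudo-inverse. Let $X=U\Sigma V^T$ be a compact SVD and $P_X$ the orthogonal projection onto the tangent space $T_X\mathcal M_k$. The Riemannian gradient of $g$, as we will recover below, is

$$
\xi(X)=P_XG(X),\qquad G(X)=P_\Omega(X-A)+2\mu^2U(\Sigma-\Sigma^{-3})V^T. \tag{1}
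$$

The theorem [11, Proposition 4.2] says that $\xi(X_i)\to0$ along the iterates. We give a simpler proof of it, and also of the other principal result of that paper, the formula for the Riemannian Hessian of $f$. Nothing is assumed about $A$ or $\Omega$.

### 1.1 The method and the proposed proof

For $\zeta\in T_X\mathcal M_k$, let $R_X(\zeta)$ be any best approximation of $X+\zeta$ of rank at most $k$. Applied to $g$, the method has the following form.

> **Algorithm 1.** Given $X_1\in\mathcal M_k$ and $\tau\ge0$, repeat for $i=1,2,\dots$
>
> 1. Set $\xi_i=\xi(X_i)$, and stop if $\|\xi_i\|\le\tau$.
> 2. Choose a non-zero $\eta_i\in T_{X_i}\mathcal M_k$ with
> $$-\langle\xi_i,\eta_i\rangle\ge\tfrac1{10}\|\xi_i\|\,\|\eta_i\|. \tag{2}$$
> 3. Choose an initial step $t_i\ge0$.
> 4. Try $\zeta=2^{-p}t_i\eta_i$ for $p=0,1,\dots$ until $R_{X_i}(\zeta)\in\mathcal M_k$ and
> $$g(X_i)-g(R_{X_i}(\zeta))\ge-10^{-4}\langle\xi_i,\zeta\rangle. \tag{3}$$
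> Then set $X_{i+1}=R_{X_i}(\zeta)$.

In [11], $\eta_i$ is the Polak–Ribière direction with restarts, of which we need only (2). The initial step there is an exact minimization along the tangent line, and it is worked out for $f$ only. Doing the same for $g$, with the term $\|X^\dagger\|^2$ linearized, gives

$$
t_i=\frac{-\langle\xi_i,\eta_i\rangle}{\|P_\Omega\eta_i\|^2+2\mu^2\|\eta_i\|^2}. \tag{4}
$$

For $\mu=0$ this is the formula of [11].

Three points in the printed version of [11] need correction.

- The restart test has a sign slip. It should compare $\eta_i$ with $-\xi_i$ and reset it to $-\xi_i$, which enforces (2).
- The limit in Proposition 4.2 is displayed as $2\mu^2(X_i^\dagger+X_i)$, which is undefined for $m\ne n$. The proof there ends with $\operatorname{grad}g(X_i)\to0$, and this is the statement we prove.
- The initial step for $g$ is not specified, and some readings make the statement false (Section 3.3). We therefore treat all choices $t_i\ge0$ at once and give a necessary and sufficient condition, which (4) satisfies.

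The idea of the proof is to look at the block $U^TYV$ of a matrix $Y$ near $X$. If $Y$ has rank $k$, then $\|Y^\dagger\|\le\|(U^TYV)^{-1}\|$, with equality at $Y=X$. A line search needs only upper bounds on the cost. We may therefore replace the pseudo-inverse by an ordinary inverse in fixed bases.

### 1.2 Relation to existing proofs

The proof in [11] first bounds $\|X_i\|$ and $\|X_i^\dagger\|$ by monotonicity, a step that we keep. It then rests on three outside results: the convergence theorem for line searches on manifolds [1, Theorem 4.3.1], the smoothness of metric projections [9, Lemma 2.1], and the derivative of the pseudo-inverse [7, Theorem 4.3]. We use none of them.

Later analyses do not apply to $g$ as they stand. Schneider and Uschmajew [12] and Olikier, Gallivan and Absil [10] treat costs that are differentiable around all matrices of rank at most $k$. Boumal, Absil and Cartis [5, Section 2] assume a quadratic bound on $g\circ R_X$, and verify it for compact submanifolds.

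Several of our ingredients are known. The passage from a quadratic bound to convergence is the classical Armijo argument, given for manifolds in [5]. The block description of $\mathcal M_k$ is in [8, Example 8.14]. The comparison matrix in Lemma 2.1 is the orthographic retraction [3], and a bound of the same kind is in [10, Section 4]. A lower bound on the initial step is also imposed in [12, (2.18)]. Our contribution is the one-sided treatment of the pseudo-inverse, which joins these into a complete elementary proof.

The Hessian is obtained in [11, Appendix A] by constructing a second-order retraction, proving it smooth, expanding the cost and symmetrizing. The shortest later derivations that we know compute the derivative of the projector $P_X$; see Absil, Mahony and Trumpf [2], Boumal [4, Section 7.5], and also Feppon and Lermusiaux [6]. Like [2, 6], we rely on the classical Weingarten viewpoint. However, we differentiate only the bilinear equations $X^TN=0$ and $NX^T=0$ of a normal field. No derivative of a projector or of a factor of $X$ is computed.

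### 1.3 Outline of the paper

Section 2 contains the geometry, including the Hessian. Section 3 proves the convergence theorem, using only Sections 2.1 and 2.2, and then discusses other initial steps. Section 4 concludes.

## 2 Differential geometry for low-rank matrix manifolds

We use two standard consequences of the min–max formula for singular values. First, $|\sigma_j(Y)-\sigma_j(Z)|\le\|Y-Z\|$. Second, $\sigma_j(U^TYV)\le\sigma_j(Y)$ whenever $U$ and $V$ have orthonormal columns.

### 2.1 The Riemannian manifold

Fix $X=U\Sigma V^T\in\mathcal M_k$. Complete $U$ and $V$ to orthogonal matrices, and partition any $Z\in\mathbb R^{m\times n}$ as

$$
\begin{bmatrix}U&U_\perp\end{bmatrix}^TZ\begin{bmatrix}V&V_\perp\end{bmatrix}
=\begin{bmatrix}Z_{11}&Z_{12}\\ Z_{21}&Z_{22}\end{bmatrix},\qquad Z_{11}=U^TZV .
$$

If $Z_{11}$ is invertible, block elimination shows that

$$
\operatorname{rank}Z=k\iff Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}. \tag{5}
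$$

Near $X$, the set $\mathcal M_k$ is thus the graph of a smooth map whose derivative vanishes at $X$. Hence it is a submanifold, with $T_X\mathcal M_k=\{\zeta:\zeta_{22}=0\}$. Writing $P_U=UU^T$ and $P_U^\perp=I-P_U$, and likewise for $V$, we get

$$
P_XZ=Z-P_U^\perp ZP_V^\perp=P_UZ+P_U^\perp ZP_V. \tag{6}
$$

### 2.2 Metric projection as retraction

The next estimate is all that we need to know about $R_X$.

**Lemma 2.1.** *Let $X\in\mathcal M_k$ with $\|X^\dagger\|\le K$, and let $\zeta\in T_X\mathcal M_k$ with $\|\zeta\|\le1/(2K)$. Then $\|R_X(\zeta)-X-\zeta\|\le K\|\zeta\|^2$.*

*Proof.* The singular values of $\Sigma+\zeta_{11}$ are at least $1/(2K)$. By (5), replacing the zero $(2,2)$ block of $X+\zeta$ by $\zeta_{21}(\Sigma+\zeta_{11})^{-1}\zeta_{12}$ gives a matrix of rank $k$. Its distance to $X+\zeta$ is at most $2K\|\zeta_{21}\|\|\zeta_{12}\|\le K\|\zeta\|^2$, and $R_X(\zeta)$ is at least as close. $\square$

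### 2.3 The Riemannian Hessian

On a submanifold with the induced metric, we have $\operatorname{grad}f(X)=P_XP_\Omega(X-A)$ and

$$
\operatorname{Hess}f(X)[\zeta]=P_X\,\frac{d}{dt}\operatorname{grad}f(X(t))\Big|_{t=0},
$$

where $X(t)$ is any smooth curve in $\mathcal M_k$ with $X(0)=X$ and $\dot X(0)=\zeta$; see [1, Chapters 3 and 5].

**Proposition 2.2** (Vandereycken). *Let $X=U\Sigma V^T\in\mathcal M_k$ and $\zeta=UMV^T+U_pV^T+UV_p^T$, where $U^TU_p=0$ and $V^TV_p=0$. With $E=P_\Omega(X-A)$,*

$$
\operatorname{Hess}f(X)[\zeta]=P_UP_\Omega(\zeta)P_V+P_U^\perp\bigl[P_\Omega(\zeta)+EV_p\Sigma^{-1}V^T\bigr]P_V+P_U\bigl[P_\Omega(\zeta)+U\Sigma^{-1}U_p^TE\bigr]P_V^\perp .
$$

*Proof.* Put $N(t)=P_\Omega(X(t)-A)-\operatorname{grad}f(X(t))$. By (6), $X(t)^TN(t)=0$ and $N(t)X(t)^T=0$ for all $t$. At $t=0$, where $N=P_U^\perp EP_V^\perp$, the product rule gives

$$
X^T\dot N=-\zeta^TN=-VU_p^TN,\qquad \dot NX^T=-N\zeta^T=-NV_pU^T .
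$$

Since $X^T=V\Sigma U^T$, this means $U^T\dot N=-\Sigma^{-1}U_p^TN$ and $\dot NV=-NV_p\Sigma^{-1}$. By (6) again,

$$
\operatorname{Hess}f(X)[\zeta]=P_X\bigl(P_\Omega\zeta-\dot N\bigr)=P_XP_\Omega\zeta+U\Sigma^{-1}U_p^TN+NV_p\Sigma^{-1}V^T .
$$

Inserting $U_p^TN=U_p^TEP_V^\perp$ and $NV_p=P_U^\perp EV_p$ gives the formula. $\square$

## 3 Convergence for the modified cost function

We first bound the cost after one short step, and then sum over the iterations.

### 3.1 Descent along a tangent vector

**Lemma 3.1.** *Let $K>0$ and $\mu\ge0$. There is an $L>0$, depending only on $K$, $\mu$ and $\|P_\Omega A\|$, with the following property. If $X\in\mathcal M_k$ satisfies $\|X\|,\|X^\dagger\|\le K$, then $\|\xi(X)\|\le L/K$. Moreover, for all $\zeta\in T_X\mathcal M_k$ with $\|\zeta\|\le1/(4K)$, we have $R_X(\zeta)\in\mathcal M_k$ and*

$$
g(R_X(\zeta))\le g(X)+\langle\xi(X),\zeta\rangle+L\|\zeta\|^2. \tag{7}
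$$

*Proof.* All implied constants depend only on $K$, $\mu$ and $\|P_\Omega A\|$. By (1), $\|\xi(X)\|\le\|G(X)\|=O(1)$.

Let $Y=X+D$ have rank at most $k$, with $\|D\|\le1/(2K)$. Since $\|\Sigma^{-1}D_{11}\|\le\frac12$, the block $Y_{11}=\Sigma+D_{11}$ is invertible, and the Neumann series gives

$$
Y_{11}^{-1}=\Sigma^{-1}-\Sigma^{-1}D_{11}\Sigma^{-1}+O(\|D\|^2).
$$

As $\sigma_j(Y)\ge\sigma_j(Y_{11})>0$ for $j\le k$, the matrix $Y$ has rank $k$ and

$$
\|Y^\dagger\|^2\le\|Y_{11}^{-1}\|^2=\|X^\dagger\|^2-2\langle U\Sigma^{-3}V^T,D\rangle+O(\|D\|^2).
$$

The other two terms of $g$ are quadratic polynomials. Expanding them, we obtain

$$
g(Y)\le g(X)+\langle G(X),D\rangle+O(\|D\|^2). \tag{8}
$$

Now take $Y=R_X(\zeta)$. By Lemma 2.1, $\|D-\zeta\|\le K\|\zeta\|^2$, so $\|D\|\le2\|\zeta\|\le1/(2K)$ and (8) applies. Since $\zeta$ is tangent, $\langle G(X),D\rangle=\langle\xi(X),\zeta\rangle+O(\|\zeta\|^2)$. Any sufficiently large $L$ now has the required property. $\square$

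As a by-product, (8) confirms that (1) is the gradient. Indeed, $g$ is smooth on $\mathcal M_k$: by (5), there is locally a smooth full-rank factorization $Y=FH$, and then $Y^\dagger=H^T(HH^T)^{-1}(F^TF)^{-1}F^T$. Applying (8) along a curve through $X$ in both directions gives $\mathrm Dg(X)[\zeta]=\langle G(X),\zeta\rangle$.

### 3.2 Convergence of the gradients

Let $\ell_i=\|t_i\eta_i\|$ be the length of the first trial step in iteration $i$.

**Theorem 3.2.** *Let $\mu>0$. Every line search in Algorithm 1 terminates. If the algorithm, with the initial step (4), generates an infinite sequence $X_i=U_i\Sigma_iV_i^T$, then $\sum_i\|\xi_i\|^2<\infty$. In particular $\operatorname{grad}g(X_i)\to0$, that is,*

$$
P_{X_i}P_\Omega(X_i-A)-2\mu^2U_i(\Sigma_i^{-3}-\Sigma_i)V_i^T\longrightarrow0. \tag{9}
$$

*For arbitrary initial steps $t_i\ge0$, the limit (9) holds if and only if*

$$
\text{there is no subsequence along which }\ell_i\to0\text{ and }\inf\|\xi_i\|>0. \tag{S}
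$$

*Proof.* Put $K=\sqrt{g(X_1)}/\mu$. By (2) and (3), accepted steps do not increase $g$, so every iterate satisfies $\|X_i\|,\|X_i^\dagger\|\le K$. Take $L$ from Lemma 3.1.

Consider a trial step with $\|\zeta\|\le\|\xi_i\|/(20L)$. Then $\|\zeta\|\le1/(20K)$, so Lemma 3.1 applies. By (2),

$$
L\|\zeta\|^2\le\tfrac1{20}\|\xi_i\|\|\zeta\|\le-\tfrac12\langle\xi_i,\zeta\rangle ,
$$

so (7) implies (3) and the step is accepted. Hence the halving terminates, with a step of length at least $\min\{\ell_i,\|\xi_i\|/(40L)\}$. By (2) and (3),

$$
g(X_i)-g(X_{i+1})\ge10^{-5}\,\|\xi_i\|\min\Bigl\{\ell_i,\frac{\|\xi_i\|}{40L}\Bigr\}. \tag{10}
$$

Since $g\ge0$, the right-hand sides have sum at most $g(X_1)$.

For the step (4), condition (2) gives $\ell_i\ge\|\xi_i\|/(10+20\mu^2)$. Therefore

$$
\sum_i\|\xi_i\|^2\le C:=10^5\max\{40L,\ 10+20\mu^2\}\,g(X_1).
$$

For arbitrary $t_i$, the summability of (10) forces $\ell_i\to0$ along any subsequence with $\inf\|\xi_i\|>0$. Thus (S) implies $\xi_i\to0$. The converse is immediate. $\square$

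The same bound shows that, with (4) and a tolerance $\tau>0$, the algorithm stops after at most $C/\tau^2$ line searches.

The argument also gives [11, Proposition 4.1], which says that for $\mu=0$ every accumulation point $X_*\in\mathcal M_k$ is critical. Here (4) is well defined because $\langle P_\Omega(X_i-A),P_\Omega\eta_i\rangle=\langle\xi_i,\eta_i\rangle\ne0$. Along a subsequence tending to $X_*$, one constant $K$ bounds $\|X_i\|$ and $\|X_i^\dagger\|$. Then (10) gives $\xi_i\to0$ along that subsequence, and $\operatorname{grad}f(X_*)=0$ by continuity.

### 3.3 Other initial guesses for the line search

This subsection is not needed for Theorem 3.2. It checks (S) for other readings of the initial step in [11].

**A fixed step.** The theorem from [1] that is invoked in [11] uses a fixed $t_i=\bar t>0$ and gradient-related directions. The latter requires $\limsup\langle\xi_i,\eta_i\rangle<0$ along every subsequence converging to a non-critical point. The iterates lie in a compact subset of $\mathcal M_k$, so any subsequence with $\inf\|\xi_i\|>0$ contains such a subsequence. Along it, $\liminf\ell_i>0$ because the $\xi_i$ are bounded. Hence (S) holds.

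**Exact minimization.** Extend $g$ off the manifold by

$$
\bar g(Z)=f(Z)+\mu^2\Bigl(\|Z\|^2+\sum_{j\le k}\sigma_j(Z)^{-2}\Bigr),
$$

and let $t_i$ minimize $\bar g(X_i+t\eta_i)$ over $t\ge0$. On the ball of radius $1/(2K)$ around $X_i$ we have $\sigma_k\ge1/(2K)$, so $\bar g$ has a Lipschitz constant $\Lambda$ there that is independent of $i$. Suppose $\|\xi_i\|\ge\varepsilon>0$. Comparing $t_i\eta_i$ with the step of length $s\le1/(4K)$ along $\eta_i$, Lemmas 2.1 and 3.1 give

$$
\bar g(X_i+t_i\eta_i)\le g(X_i)-\delta,\qquad \delta=\tfrac1{10}\varepsilon s-(L+\Lambda K)s^2 .
$$

Fix $s>0$ so small that $\delta>0$. Then $\ell_i\ge\min\{1/(2K),\delta/\Lambda\}$, and (S) holds.

**Two readings that fail.** Take $m=n=2$ and $k=1$, with all entries observed.

Suppose first that $t_i$ still minimizes $f$ along the tangent line. For $X_1=A=\operatorname{diag}(2,0)$, we get $t_1=0$ although $\xi_1\ne0$.

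Suppose next that $t_i$ minimizes the formula for $g$, with the full pseudo-inverse used off the manifold. Let

$$
X_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad A=\begin{bmatrix}1&\mu\\ \mu&0\end{bmatrix},\qquad\text{so that}\quad \eta_1=-\xi_1=\begin{bmatrix}0&\mu\\ \mu&0\end{bmatrix}.
$$

Here $g(X_1)=3\mu^2$. For $t\ne0$, the matrix $X_1+t\eta_1$ has rank two, so its cost is at least $\mu^2\sum_{j=1}^2(\sigma_j^2+\sigma_j^{-2})\ge4\mu^2$. Again $t_1=0$.

In both examples $X_2=X_1$ and the next Polak–Ribière coefficient vanishes. For $\tau<\|\xi_1\|$, the method therefore stays at a non-critical point forever. Some condition on the initial step is thus unavoidable, and (S) is the weakest possible one.

## 4 Conclusions

We have proved the convergence theorem of [11] for every $\mu>0$ and for every choice of non-negative initial steps for which it is true. The proof consists of a Schur complement, a Neumann series and a telescoping sum. It also bounds the number of iterations by $O(\tau^{-2})$. As in [11], the conclusion is stationarity for $g$ and not recovery of $A$. The Hessian formula needs only the product rule, applied to the two equations of the normal space.
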